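\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\title{Learning Simple Auctions Without Quasilinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morgenstern and Roughgarden showed that polynomially many samples
suffice to learn a nearly optimal item pricing for buyers with
arbitrary valuations, provided that utilities are quasilinear in
money. We show that this hypothesis cannot be relaxed even slightly,
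and we determine how much is lost without it. Suppose that $n$
independent buyers have concave utility for money, with marginal
utility varying by an arbitrarily small amount. Then the largest
fraction of the best item pricing's revenue that a learned item pricing
can guarantee, from \emph{any} finite number of samples, tends to $1/n$
as the number of items $k$ grows. If concavity is dropped and marginal
utility varies by a factor $\rho>1$, the fraction tends to $1/(n\rho)$.
For one unrestricted buyer it is exactly $1/k$. The loss comes entirely
from requiring the output to be an item pricing. For arbitrary
preferences over bundles and payments, polynomially many samples
suffice to learn sequential menus that earn as much as the best item
pricing, up to $\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who has data about past buyers, but no prior, must choose an
auction that will do well on buyers she has not yet seen. A standard
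argument for simple auctions is that they make this possible. An item
pricing has few parameters, so prices that do well on a moderately
large sample should also do well on the next draw.

Morgenstern and Roughgarden~\cite{MR16} made this argument precise.
They bounded the pseudo-dimension of item pricings for $n$ buyers and
$k$ items by $\tilde O(nk^2)$. As they emphasize, the bound needs no
structure in the buyers' valuations. It needs only that each buyer
maximizes a \emph{quasilinear} utility $v(B)-t$, where $B$ is her
bundle and $t$ is her payment.

Quasilinearity is an idealization. A buyer with finite wealth is more
commonly described by $v(B)-c(t)$ for a convex function $c$, so that
each further dollar hurts slightly more than the last. Posted prices
appear well suited to such buyers. They remain truthful, and the number
of prices to learn does not change. One might therefore expect the
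sample complexity to degrade gradually as $c$ moves away from a linear
function.

This expectation is false. Take four items and three independent
unit-demand buyers, each with a smooth convex $c$ whose slope varies by
at most $0.01\%$. We show that no finite number of samples suffices to
find item prices earning $96\%$ of the revenue of the best item prices,
even if every sample reveals the buyers' entire utility functions.

\paragraph{Our Main Results}
We study the following question.
\begin{quote}
When utilities need not be quasilinear, what fraction of the best item
pricing's revenue can be guaranteed from samples, and does the answer
depend on whether the learner must itself output an item pricing?
\end{quote}
The table gives the answers for independent buyers. The parameter
$\rho$ bounds the ratio between any two slopes of a buyer's function
$c$. The entries marked $\dagger$ are exact limits as $k\to\infty$.

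\begin{center}\small
\begin{tabular}{|l||l|l|}
\hline
\multicolumn{3}{|c|}{Learnable Fraction of the Best Item Pricing's Revenue}\\
\hline
Buyers & Output is an item pricing & Output is a sequence of menus\\
\hline
Quasilinear ($\rho=1$) & $1$ \cite{MR16} & $1$ \cite{MR16}\\
Convex, $\rho>1$, unit-demand, $n=3$, $k=4$
 & at most $23/24$, Corollary~\ref{cor:unit} & $1$, Theorem~\ref{thm:menus}\\
Convex, $\rho>1$
 & $1/n$ $^\dagger$, Corollary~\ref{cor:many} & $1$, Theorem~\ref{thm:menus}\\
Not necessarily convex, $\rho>1$
 & $1/(n\rho)$ $^\dagger$, Corollary~\ref{cor:many} & $1$, Theorem~\ref{thm:menus}\\
Unrestricted, $n=1$
 & $1/k$, Corollary~\ref{cor:one} & $1$, Theorem~\ref{thm:menus}\\
\hline
\end{tabular}
\end{center}

The fractions $1/n$, $1/(n\rho)$ and $1/k$ are sharp thresholds. Each
is attained, up to an additive $\eps$, with $\tilde O(k/\eps^2)$
samples, and nothing larger is attained with any finite number. In
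particular, for $n\ge2$ the learnable fraction is discontinuous at
quasilinearity.

The last column shows that the benchmark itself is attainable. A
learner who may post prices on bundles can match the best item pricing
using $\tilde O(k^2/\eps^3)$ samples for one buyer, and polynomially
many for $n$ independent buyers. This holds with no bound on income
effects, although a menu has $2^k$ prices and uniform convergence fails
even for item pricings. Independence is needed here: with correlated
buyers, sequential menus are also limited to $1/n$
(Theorem~\ref{thm:correlated}).

All of our results concern samples rather than running time. The lower
bounds use the fact that $c$ is not confined to a known parametric
family.

\subsection{Related Work}\label{sec:rw}

The closest work is~\cite{MR16}. Its bounds have been refined and
extended by Balcan, Sandholm and Vitercik~\cite{BSV},
Syrgkanis~\cite{Syr}, and Cai and Daskalakis~\cite{CD}. Gonczarowski
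and Weinberg~\cite{GW} learn nearly optimal auctions when items are
independent. Nearly tight polynomial bounds for posted prices are known
for one item~\cite{JKMS} and for one unit-demand buyer with independent
values~\cite{TW}. The exponential lower bound of Dughmi, Han and
Nisan~\cite{DHN} concerns a much stronger benchmark, the optimal
randomized auction. All of these papers assume quasilinearity.
Mechanism design without that assumption has its own
literature~\cite{DG,Baisa,FHL}, but we know of no earlier work on
learning item prices in that setting.

Classes that can be learned only improperly were found by Daniely and
Shalev-Shwartz~\cite{DSS} in multiclass learning, and by Montasser,
Hanneke and Srebro~\cite{MHS} in robust learning. Our results show that
item pricings form such a class. Aggarwal et al.~\cite{ABDF} give a
different auction class that has infinite pseudo-dimension and is
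nonetheless learnable.

We use several existing ideas. The effect of tie-breaking on posted
prices is studied in~\cite{HMRRV,CEFF}. Our lower bounds end with the
standard second-moment comparison between a mixture and a null
distribution. Discounting prices before rounding them is an idea
attributed to Nisan; see~\cite{BBHM,CHK}. Our menu learner is a sample
compression scheme~\cite{LW}. It encloses an unknown point in a simplex
whose vertices are determined by a few samples, a device that goes back
to Clarkson~\cite{Cla} and also underlies the halfspace containers
of~\cite{BKMS}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Mechanism Design Preliminaries}
There are $k$ items and $n$ buyers. A buyer has utility $u(B,t)$ for
receiving $B\subseteq[k]$ and paying $t\ge0$. The function $u$ is
nondecreasing in $B$, and continuous and strictly decreasing in $t$. We
normalize so that $u(\emptyset,0)=0$ and $u(B,1)\le0$ for all $B$. Thus
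nobody pays more than $1$.

A buyer is \emph{separable} if $u(B,t)=v(B)-c(t)$, where
$v(\emptyset)=c(0)=0$. We call $c$ her \emph{cost function}. A
separable buyer, or her cost function, is \emph{$\rho$-bounded} if all
difference quotients of $c$ lie in $[s,\rho s]$ for some $s>0$. She is
\emph{convex} if $c$ is convex. Quasilinearity is the case $\rho=1$.

A \emph{sequential menu mechanism} visits the buyers in the order
$1,\dots,n$. When the unsold set is $X$, it offers buyer $i$ a menu
that depends on $i$ and $X$. The menu lists some subsets of $X$ at
nonnegative prices, including $\emptyset$ at price $0$. The buyer
receives a utility-maximizing entry. Ties are resolved by a rule that
is part of the mechanism and may depend on $i$, $X$ and $u_i$. These
mechanisms are dominant-strategy truthful and individually rational.

An \emph{item pricing} is the special case that offers every
$B\subseteq X$ at price $p_i(B)=\sum_{j\in B}p_{ij}$. It is
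\emph{anonymous} if $p_i$ does not depend on $i$. An item priced at $2$
is never bought, so we may assume that prices are at most $2$.

\paragraph{Learning Theory Preliminaries}
Profiles $(u_1,\dots,u_n)$ are drawn from an unknown distribution $\D$.
As in~\cite{MR16}, buyers are independent unless we say otherwise.
Write $\rev(A,\D)$ for the expected revenue of a mechanism $A$, and
$\opt(\D)$ for its supremum over item pricings. A \emph{learner} maps
$m$ independent profiles, possibly at random, to a mechanism. It is
\emph{proper} if its output is always an item pricing. All maps are
assumed measurable.

Fix $n$, $k$ and a class of buyers. A number $\alpha$ is
\emph{attainable} if for every $\eps>0$ there are an $m$ and a proper
learner whose output $\hat A$ satisfies
\[
 \E[\rev(\hat A,\D)]\ \ge\ \alpha\cdot\opt(\D)-\eps
\]
for every $\D$ over that class. The \emph{learnable fraction}
$\alpha^*$ is the supremum of the attainable numbers.

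Our lower bounds let the learner use nonanonymous prices and choose the
tie-breaking rule. The pricing it is compared with is anonymous and
never creates a tie.

We use two standard facts. The first is Hoeffding's inequality. The
second is that halfspaces, open or closed, cut out at most
$2^{(L+1)^2}$ subsets of $\{0,1\}^L$.

\section{A Framework for Lower Bounds Via Hidden Tie-Breaking}
\label{sec:framework}

Suppose that many price vectors would earn high revenue if buyers broke
their ties in just the right way. Suppose also that no price vector
earns much once a little noise removes the ties. A tiny dent in a
buyer's cost function can break her tie correctly at one chosen price
vector. If her cost function also has many irrelevant dents, the seller
cannot tell which price vector was chosen. The following definition
states what this plan requires. The label $a_i$ records how buyer $i$
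should break her tie.

\begin{definition}[$(R,R^*)$-fragile market]\label{def:fragile}
A \emph{market} consists of a cost function $c$ and a finitely
supported distribution over labeled profiles
$((v_1,a_1),\dots,(v_n,a_n))$, where $v_i\le c(1)$ and $a_i\in[r]$. Let
$\F$ be the class of item pricings or the class of sequential menu
mechanisms. The market is \emph{$(R,R^*)$-fragile for $\F$} if the
following hold.
\begin{itemize}
\item[(1)] Fix any $\bar\theta>0$. Draw $\theta_1,\dots,\theta_n$
uniformly from $(0,\bar\theta)$, independently of each other and of the
profile. Give buyer $i$ the utility $v_i(B)-(1+\theta_i)c(t)$. Then
every mechanism in $\F$ has expected revenue at most $R$.
\item[(2)] There are anonymous price vectors $p^1,p^2,\dots$ and
pairwise distinct numbers $t_{z,a}\in(0,1)$, for $z\ge1$ and $a\in[r]$,
with the following property. For every $z$ and every profile in the
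support, there are bundles $B_1,\dots,B_n$ with
$\sum_i p^z(B_i)\ge R^*$ such that $B_i$ maximizes $v_i(B)-c(p^z(B))$
over $B\subseteq[k]\setminus\bigcup_{j<i}B_j$. If $B_i$ is not the only
maximizer, then its price is $t_{z,a_i}$, and no other maximizer has
that price or any price $t_{z',a}$ with $z'\ne z$.
\end{itemize}
\end{definition}

In every application we take, for a small $\xi>0$,
\begin{equation}\label{eq:t}
 t_{z,a}=c^{-1}\Big(c(1)-a\xi-\frac{\xi}{z+1}\Big).
\end{equation}
These numbers are pairwise distinct, and they tend to $1$ uniformly as
$\xi\to0$. A bundle of value $c(1)-a\xi$ and price $t_{z,a}$ gives
utility $\xi/(z+1)$, whatever $a$ is. For convex buyers we use
\[
 c_\lambda(t)=t+\lambda\big(\sqrt{1+t^2}-1\big),\qquad\lambda>0,
\]
which is $(1+\lambda)$-bounded and has positive second derivative.

\begin{example}\label{ex:unit}
Take four items, three unit-demand buyers, $c=c_\lambda$ and $r=4$. Say
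that a buyer \emph{wants} a set $J$ if she values each item $b\in J$ at
$w_b=c(1)-b\xi$. Items not mentioned are worth $0$. Three independent
fair coins determine the profile.
\begin{itemize}
\item Buyer 1 wants $\{j\}$, where $j\in\{3,4\}$.
\item Buyer 2 wants $\{1,2\}$. She also has a favorite item
$f\in\{3,4\}$, worth $c(1)$.
\item Buyer 3 wants either $\{1,3\}$ or $\{2,4\}$.
\end{itemize}
The labels are $a_2=5-f$ and $a_1=a_3=1$.

For condition~(2), let $p^z$ price item $b$ at $t_{z,b}$. Buyer 1 takes
$j$. If $f\ne j$, buyer 2 takes $f$. If $f=j$, she is indifferent
between items 1 and 2, and we let $B_2=\{5-f\}$. The unsold set is then
$\{1,2\}$, $\{1,4\}$ or $\{2,3\}$. In every case it contains exactly
one item that buyer 3 wants. So we may take $R^*\to3$ as $\xi\to0$.

For condition~(1), fix any item pricing. Let $b\in\{1,2\}$ maximize
$w_b-(1+\theta_2)c(p_{2b})$. Since $w_1\ne w_2$, this item is almost
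surely unique, and it is independent of the coins. With probability
$1/8$, we have $f=j$ and buyer 3 wants $\{b,j\}$. Suppose that this
happens and that the first two buyers pay positive amounts. Then buyer
1 took $j$, and buyer 2 took $b$ unless it was already gone. So buyer 3
pays nothing. Hence with probability at least $1/8$ some buyer pays
nothing, and we may take $R=23/8$.
\end{example}

Our main tool converts a fragile market into a lower bound that holds
at every sample size.

\begin{theorem}\label{thm:framework}
Suppose a market is $(R,R^*)$-fragile for $\F$ and its cost function is
$\rho_0$-bounded. Fix $\rho>\rho_0$, $\eps>0$, a sample size $m$, and a
learner with outputs in $\F$. Then there is a distribution over
profiles of $\rho$-bounded buyers, with the market's valuations, on
which
\begin{itemize}
\item some anonymous item pricing earns at least $R^*$ and creates no
ties, and
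\item the learner's expected revenue is at most $R+\eps$.
\end{itemize}
If the pairs $(v_i,a_i)$ are independent, then so are the buyers. If
$c$ has a continuous positive second derivative, then the buyers are
convex.
\end{theorem}

Intuitively, each sample eliminates only a bounded fraction of the
candidates $p^z$. If we start with enough candidates, almost all of
those that survive $m$ samples fit the data by accident. The proof is
in Appendix~\ref{sec:omitted}.

\section{Consequences for Learning Item Pricings}\label{sec:consequences}

Applying Theorem~\ref{thm:framework} to Example~\ref{ex:unit}, with
$\lambda<\rho-1$, gives our first impossibility result.

\begin{corollary}\label{cor:unit}
For every $\rho>1$, with four items and three independent, unit-demand,
convex, $\rho$-bounded buyers, $\alpha^*\le23/24$.
\end{corollary}

To obtain the exact constants we amplify this example in two ways.
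First, each buyer faces a tie among many options, and a wrong choice
shuts out every later buyer. Second, each buyer is indifferent between
a large bundle and small parts of it. The main difficulty is that the
seller might use the prices, together with the income effect, to steer
each buyer toward the right option. We prevent this by making the right
option a random function of the buyer's type.

\begin{theorem}\label{thm:market}
Let $r$ be a power of two, let $1\le h\le K$ be integers, and put
$\kappa=K/h$. Suppose that either
\[
 \text{\rm(I)}\ \ h=K=1\text{ and }c=c_\lambda,\qquad\text{or}\qquad
 \text{\rm(II)}\ \ h<K\text{ and }c(t)=\min\{\kappa t,\ t+1-1/\kappa\}.
\]
There is a $k_0=nKr+O\big(n(n-1)K^2(K+\log r)\big)$ such that, for all
$k\ge k_0$ and $\eta\in(0,1)$, some market with cost function $c$ and
independent pairs $(v_i,a_i)$ is $(R,R^*)$-fragile for item pricings,
where
\[
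 R=\frac1\kappa\Big(1+\frac{2(n-1)}r\Big),\qquad R^*=(1-\eta)n .
\]
\end{theorem}

\begin{proof}
In case (II), $c$ is $\kappa$-bounded and satisfies
\begin{equation}\label{eq:tie}
 c(t)-c(t/\kappa)=c(1)-c(1/\kappa)>0
 \qquad\text{for all }t\in[1/\kappa,1].
\end{equation}

\emph{The market.} Buyer $i$ draws an independent uniform string
$\sigma_i\in\{0,1\}^L$. Her label is $a_i=g(\sigma_i)$. The integer
$L=O(K+\log r)$ and the function $g:\{0,1\}^L\to[r]$ are chosen at the
end of the proof.

Let $d=L+\log_2r$. A \emph{block} is a copy of the item set
$[d]\times\{0,1\}$. View a pair $(\sigma,a)$ as a string
$y\in\{0,1\}^d$, and let $C(\sigma,a)=\{(l,y_l):l\in[d]\}$. A
\emph{certificate} is the complement, within a block, of a set of the
form $C(\sigma,g(\sigma))$. The sets $C(\sigma,a)$ are distinct and
have equal size. Therefore removing $C(\sigma,a)$ from a block leaves
exactly one certificate if $a=g(\sigma)$, and none otherwise.

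There is an item $x_{i,e,a}$ for each $i\in[n]$, $e\in[K]$ and
$a\in[r]$. There is a block $I_{ij}^{ef}$ for each $i<j$ and
$e,f\in[K]$. Any further items are worthless. An \emph{$(a,e)$-kit} for
buyer $i$ consists of
\begin{itemize}
\item the item $x_{i,e,a}$;
\item the set $C(\sigma_i,a)$ in each block $I_{ij}^{ef}$ with $j>i$
and $f\in[K]$;
\item any one certificate in each block $I_{ji}^{fe}$ with $j<i$ and
$f\in[K]$.
\end{itemize}
Her kits with different indices $e$ are disjoint. A \emph{full
$a$-bundle} is a union of one $(a,e)$-kit for each $e\in[K]$, and has
nominal value $c(1)-a\xi$. A \emph{partial $a$-bundle} is such a union
over exactly $h$ indices $e$, and has nominal value $c(1/\kappa)-a\xi$.
In case (I) the two notions coincide. Let $v_i(B)$ be the largest
nominal value of a full or partial bundle contained in $B$, or $0$ if
there is none.

Take $\xi$ so small that nominal values are positive and that bundles
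with different options $a$ have different nominal values. We also
require the numbers in~\eqref{eq:t} to exceed $1-\eta$ and, in case
(II), to exceed $1/\kappa$.

\emph{Condition (2).} Give all block items and worthless items the same
tiny positive price. Every kit contains $(n-1)Kd$ block items. So we
can give $x_{i,e,a}$ a positive price for which every $(a,e)$-kit costs
$t_{z,a}/K$. This defines $p^z$.

By~\eqref{eq:t} and~\eqref{eq:tie}, every full or partial bundle gives
utility $\xi/(z+1)$. Every other bundle gives less, because prices are
positive. Suppose that each buyer $j<i$ took a full $a_j$-bundle. Then
each block $I_{ji}^{fe}$ has exactly one certificate left, and the
other items that buyer $i$ needs are untouched. So exactly one full
$a$-bundle is available to her for each $a$. Let $B_i$ be the one with
$a=a_i$. Every other maximizer costs either $t_{z,a}$ with $a\ne a_i$
or, in case (II), less than $1/\kappa$. Condition~(2) follows.

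\emph{Condition (1).} Fix an item pricing. Call a buyer \emph{active}
if she pays a positive amount. An active buyer's purchase has positive
value. It therefore contains a full or partial bundle whose nominal
value equals the value of the purchase. By optimality, that bundle also
has the same price. Call it her \emph{core}. We prove three claims.

\emph{(a) Nobody pays more than $1/\kappa$.} This is immediate in case
(I). In case (II), a partial core has value below $c(1/\kappa)$, so it
costs less than $1/\kappa$. Suppose that a full core costs
$t\in(1/\kappa,1]$. Its $h$ cheapest kits cost at most $t/\kappa$.
Switching to them loses at most $c(1)-c(1/\kappa)$ in value and saves
at least $(1+\theta_i)(c(t)-c(t/\kappa))$. By~\eqref{eq:tie} this is a
strict improvement, a contradiction.

\emph{(b) If buyer $i$'s core has an option $a\ne g(\sigma_i)$, then no
later buyer is active.} The core contains an $(a,e)$-kit for some $e$.
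For every $j>i$ and every $f$, this leaves no certificate in
$I_{ij}^{ef}$. So buyer $j$ cannot complete any kit.

\emph{(c) For a suitable $g$, independent of the pricing, each buyer
$i$ is active with a core of option $g(\sigma_i)$ with probability at
most $2/r$.} Condition on the earlier buyers, and represent the items
they took by raising those prices to $2$. For $\sigma\in\{0,1\}^L$, let
$U_a(\sigma)$ be the largest utility, computed with nominal values, of
a full or partial $a$-bundle when $\sigma_i=\sigma$. Two bundles with
different nominal values tie for at most one $\theta_i$. So for almost
every $\theta_i$, the maximizer $G(\sigma)=\arg\max_aU_a(\sigma)$ is
unique for every $\sigma$. Fix such a $\theta_i$. If buyer $i$ is
active, her core has option $G(\sigma_i)$.

We now count the possible functions $G$. The cheapest $(a,e)$-kit costs
$P_{a,e}+Q_e(\sigma)$. Here $P_{a,e}\ge0$ does not depend on $\sigma$,
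and $Q_e\ge0$ is affine in $\sigma$ and does not depend on $a$. Put
$J=2^{K+1}$. We claim that $U_a=\max_{l\le J}U_{a,l}$ for functions
$U_{a,l}$ such that every set
$\{\sigma:U_{a,l}(\sigma)>U_{a',l'}(\sigma)\}$ is cut out by a
halfspace.
\begin{itemize}
\item In case (I), take $U_{a,l}=U_a$. By convexity,
$c(P_{a,1}+Q)-c(P_{a',1}+Q)$ is monotone in $Q$. So each comparison is
a threshold on $Q_1(\sigma)$.
\item In case (II), $-c$ is a maximum of two affine functions. Choosing
one of them and a set of indices $e$ expresses $U_a$ as a maximum of at
most $J$ affine functions of $\sigma$.
\end{itemize}
These $(rJ)^2$ sets determine $G$, since $G(\sigma)=a$ exactly when
some $U_{a,l}(\sigma)$ exceeds every $U_{a',l'}(\sigma)$ with
$a'\ne a$. Thus $G$ lies in a family of at most $2^{(L+1)^2(rJ)^2}$
functions. This family depends only on $L$, $r$ and $J$, and in
particular not on $g$.

By Hoeffding's inequality, a uniformly random $g$ agrees with a fixed
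function on more than a $2/r$ fraction of the strings with probability
at most $\exp(-2^{L+1}/r^2)$. Choose $L=O(K+\log r)$ with
$2^{L+1}>(L+1)^2r^4J^2$. By a union bound, some $g$ has agreement at
most $2/r$ with every member of the family. Since $\sigma_i$ is
independent of the earlier buyers and of $\theta_i$, claim (c) follows.

By (b), every active buyer except the last active one has a core of
option $g(\sigma_i)$. By (c), the expected number of active buyers is
therefore at most $1+2(n-1)/r$. Together with (a), this gives
condition~(1).
\end{proof}

The matching guarantees come from selling to a single buyer at suitably
rounded prices. The proof is in Appendix~\ref{sec:omitted}.

\begin{theorem}\label{thm:proper}
Let $\eps,\delta\in(0,1/2)$. There is a proper learner that uses
$O\big((k\log(k/\eps)+\log(n/\delta))/\eps^2\big)$ samples and, with
probability at least $1-\delta$, earns at least
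$(\beta/n)\,\opt(\D)-\eps$. Here $\beta=1$ for convex buyers,
$\beta=1/\rho$ for $\rho$-bounded buyers, and $\beta=1/k$ for
unrestricted buyers.
\end{theorem}

\begin{corollary}\label{cor:many}
Fix $n\ge1$, $\rho>1$ and $\eta\in(0,1)$. For convex $\rho$-bounded
buyers and every $k\ge k_0$, where $k_0=O(n^2(\log n+1/\eta))$,
\[
 \frac1n\le\alpha^*\le\frac{1+\eta}n .
\]
For $\rho$-bounded buyers and all sufficiently large $k$,
\[
 \frac1{n\rho}\le\alpha^*\le\frac{1+\eta}{n\rho}.
\]
\end{corollary}

\begin{proof}
The lower bounds on $\alpha^*$ are Theorem~\ref{thm:proper}. For the
upper bounds, apply Theorem~\ref{thm:framework} to
Theorem~\ref{thm:market}, where $r$ is the least power of two that is
at least $6n/\eta$, and let $R^*\to n$. This gives
$\alpha^*\le(1+\eta/3)/(n\kappa)$. For the first statement use case (I)
with $\lambda<\rho-1$. For the second use case (II) with a rational
$\kappa\in(1,\rho)$ such that $\kappa\ge\rho/(1+\eta/3)$.
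\end{proof}

\begin{corollary}\label{cor:one}
For one unrestricted buyer and every $k\ge2$, $\alpha^*=1/k$. The upper
bound holds even for a $\rho$-bounded buyer, for any $\rho>k$, whose
valuation is subadditive and known to the learner.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:proper} gives $\alpha^*\ge1/k$. For the converse,
apply Theorem~\ref{thm:framework} to case (II) of
Theorem~\ref{thm:market} with $n=r=h=1$ and $K=k$. There are no blocks,
so the market has exactly $k$ items, and $R=1/k$. Its only valuation
assigns $1-\xi$ to every nonempty proper subset and $2-1/k-\xi$ to
$[k]$. This is subadditive when $\xi\le1/k$.
\end{proof}

\section{Matching the Best Item Pricing Via Tiered Menus}\label{sec:menus}

We now show that the revenue lost in Section~\ref{sec:consequences} can
be recovered by a learner that is not proper.

\begin{theorem}\label{thm:menus}
Let $\eps,\delta\in(0,1/2)$. For $n$ independent unrestricted buyers,
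\[
 m=O\Big(\frac{n^6k^2}{\eps^3}\log\frac{nk}{\eps}
        +\frac{n^4}{\eps^2}\log\frac1\delta\Big)
\]
samples suffice to learn a sequential menu mechanism that earns at
least $\opt(\D)-\eps$ with probability at least $1-\delta$.
\end{theorem}

Rounding prices to a fixed grid is no longer safe, because an
arbitrarily small discount on a cheap bundle can draw a buyer away from
an expensive one. Instead, we sort the bundles into tiers by their
worth to the seller and set prices from the top tier down. Once the
higher tiers are priced, the requirement that their buyers stay there
is a system of \emph{linear} inequalities in the next tier's item
prices, however nonlinear the utilities are. We price that tier by the
lower envelope of a few vertices of the resulting polytope.

We first treat one buyer. To prepare for an induction over buyers, let
$W:2^{[k]}\to[0,H-1]$ be a known function, where $H\ge1$. The
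\emph{reward} for selling $B$ at price $t$ is $t+W(B)$, which lies in
$[0,H]$. Let $\opt_W$ be the supremum of the expected reward over item
pricings.

\begin{lemma}\label{lem:tiers}
Let $\eps,\delta\in(0,1/2)$. From
$O\big(k^2(H/\eps)^3\log(kH/\eps)+(H/\eps)^2\log(1/\delta)\big)$
samples of one unrestricted buyer, one can find a menu with the
following property. Let $\hat V$ be its average reward on the sample.
With probability at least $1-\delta$, we have $\hat V\ge\opt_W-4\eps$,
and the menu's expected reward is at least $\hat V-\eps$.
\end{lemma}

\begin{proof}
Let $u^1,\dots,u^m$ be the sample, and let $p^*\in[0,2]^k$ be any item
pricing. We construct a menu that nearly matches $p^*$ on every sample,
and then show that this menu has a short description.

\emph{Tiers.} Round each coordinate of $p^*$ down to a multiple of
$\eps/k$ to get $\bar p$. Let $Q=\prod_j[\bar p_j,\bar p_j+\eps/k]$, so
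that $p^*\in Q$. The menu offers only the bundles with
$\bar p(B)\le1$. These include $\emptyset$ and every bundle bought
under $p^*$. The \emph{tier} of such a bundle is
\[
 \big\lfloor(\bar p(B)+W(B))/\eps\big\rfloor\in\{0,\dots,T\},
 \qquad T=\lfloor H/\eps\rfloor .
\]
The menu resolves ties toward higher tiers, and then by a fixed order.
Let $\ell_s$ be the tier of the bundle that sample $s$ buys under
$p^*$. Her reward under $p^*$ is at most $(\ell_s+2)\eps$.

\emph{Prices.} We define the menu prices $\pi$ on the tiers
$\ell=T,T-1,\dots,0$ in turn, maintaining
$\bar p(B)\le\pi(B)\le p^*(B)$. Suppose that the tiers above $\ell$
have been priced. For a utility function $u$, let $U_\ell(u)$ be the
maximum of $u(B,\pi(B))$ over those tiers, or $-\infty$ if they are
empty. Define
\[
 P_\ell(u)=\{p\in Q:\ u(B,p(B))\le U_\ell(u)
   \text{ for every $B$ of tier $\ell$}\}.
\]
Each function $u(B,\cdot)$ is continuous and decreasing. So
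$P_\ell(u)$, if nonempty, is cut out of $Q$ by finitely many
inequalities of the form $p(B)\ge\tau$.

Suppose that $\ell_s>\ell$. The bundle that sample $s$ bought under
$p^*$ is already on the menu at no higher price. Hence
$U_\ell(u^s)\ge u^s(B,p^*(B))$ for all $B$, which gives
$p^*\in P_\ell(u^s)$. So the polytope
\[
 P_\ell=Q\cap\bigcap_{s:\ \ell_s>\ell}P_\ell(u^s)
\]
contains $p^*$. By Carath\'eodory's theorem, $p^*$ is a convex
combination of vertices $w_0,\dots,w_k$ of $P_\ell$, with repetitions
allowed. For each $B$ of tier $\ell$, set
\[
 \pi(B)=\min_{0\le j\le k}w_j(B).
\]
Then $\bar p(B)\le\pi(B)\le p^*(B)$, as required. In particular
$\pi(\emptyset)=0$.

If $\ell_s>\ell$, every $w_j$ lies in $P_\ell(u^s)$. So sample $s$
weakly prefers some higher-tier entry to every entry of tier $\ell$,
and she does not choose tier $\ell$. It follows that in the finished
menu she chooses a tier at least $\ell_s$. Her reward is at least
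$\ell_s\eps$, which is at most $2\eps$ below her reward under $p^*$.

\emph{Compression.} A vertex $w$ of $P_\ell$ has $k$ linearly
independent tight constraints $y_j\cdot p\ge\tau_j$, with
$y_j\in\{-1,0,1\}^k$. Each comes from $Q$ or from one sample. Let $S$
be the set of at most $k$ sample indices involved, and let
$y=\sum_jy_j\in\{-k,\dots,k\}^k$. Then $w$ is the unique minimizer of
$y\cdot p$ over $Q\cap\bigcap_{s\in S}P_\ell(u^s)$. Indeed,
$y\cdot p\ge\sum_j\tau_j$ on that set, with equality only when all $k$
constraints are tight.

A \emph{code} consists of a grid point $\bar p$ and $k+1$ pairs $(S,y)$
for each tier. To decode it, process the tiers from the top, compute
the minimizers just described, and take their lower envelope. If some
minimizer does not exist or is not unique, output the menu that offers
only $\emptyset$. Decoding does not use $p^*$. It reads only the
samples named in the code, of which there are at most $q=k(k+1)(T+1)$.
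The menu constructed above is the decoding of some code, and the number
of codes is at most
\[
 \Gamma=(2k/\eps+1)^k\,\big((m+1)(2k+1)\big)^{q}.
\]

\emph{The learner.} Decode every code and return the menu with the
largest average reward $\hat V$. For a fixed code, the samples that it
does not name are independent of its menu. Apply Hoeffding's inequality
and take a union bound. With probability at least $1-\delta/2$, the
average and expected rewards of every decoded menu differ by at most
\[
 H\sqrt{\frac{\ln(4\Gamma/\delta)}{2(m-q)}}+\frac{Hq}m .
\]
This is at most $\eps$ for the stated sample size. Finally, fix an item
pricing $p^*$ with expected reward at least $\opt_W-\eps$. With
probability at least $1-\delta/2$, its average reward is at least
$\opt_W-2\eps$. The menu constructed from it then shows that
$\hat V\ge\opt_W-4\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menus}]
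Put $\eps'=\eps/(5n)$ and $\hat V_{n+1}\equiv0$. For $i=n,\dots,1$ and
each $X\subseteq[k]$, apply Lemma~\ref{lem:tiers} to buyer $i$'s
samples, with item set $X$, with $W(B)=\hat V_{i+1}(X\setminus B)$, and
with parameters $H=n$, $\eps'$ and $\delta/(n2^k)$. (The case
$X=\emptyset$ is trivial.) Use the resulting menu for buyer $i$ when
the unsold set is $X$, and let $\hat V_i(X)\in[0,n-i+1]$ be its average
reward.

The function $\hat V_{i+1}$ depends only on the samples of later
buyers, so it is independent of buyer $i$'s samples. Hence all these
applications succeed together with probability at least $1-\delta$.
Assume that they do.

Let $V_i(X)$ be the expected revenue of the learned mechanism from
buyers $i,\dots,n$ when the unsold set is $X$. Let $V_i^*(X)$ be the
same quantity for any fixed item pricing. By independence, each is
buyer $i$'s expected payment plus the expected continuation value of
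the set she leaves. So the two guarantees of Lemma~\ref{lem:tiers}
give, by backward induction,
\[
 \hat V_i(X)\ge V_i^*(X)-4(n-i+1)\eps'
 \qquad\text{and}\qquad
 V_i(X)\ge\hat V_i(X)-(n-i+1)\eps'.
\]
Therefore $V_1([k])\ge V_1^*([k])-\eps$.
\end{proof}

Pseudo-dimension bounds for quasilinear buyers apply to correlated
buyers as well. Our last result shows that Theorem~\ref{thm:menus} has
no such extension. Its proof is in Appendix~\ref{sec:omitted}.

\begin{theorem}\label{thm:correlated}
Fix $n\ge2$, $\rho>1$ and $\eta\in(0,1)$. For some $k=O(n^3/\eta)$ the
following holds. For every $m$ and every learner that outputs
sequential menu mechanisms, there is a distribution over correlated,
convex, $\rho$-bounded buyers on which an anonymous item pricing earns
at least $(1-\eta)n$, while the learner's expected revenue is at most
$1+\eta$.
\end{theorem}

\appendix

\section{Open Problems}\label{sec:open}

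Our results leave the following questions unanswered.
\begin{enumerate}
\item Is the quadratic dependence on $k$ in Theorem~\ref{thm:menus}
necessary? It arises because each tier uses $k+1$ vertices and each
vertex names up to $k$ samples.
\item What is the learnable fraction for unit-demand buyers with small
income effects? Corollary~\ref{cor:unit} shows that it is below $1$,
but the markets that give $1/n$ use complementarities.
\item For correlated buyers, can some truthful mechanism that is not
sequential be learned that matches the best item pricing?
\end{enumerate}

\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Theorem~\ref{thm:framework}]
Choose an integer $M\ge r$ with $n^22^k/M\le\eps/2$. Then choose $N$
with $n\sqrt{M^{n(m+1)}/N}\le\eps/2$.

\emph{The buyers.} For each $z\le N$ and $a\le r$, choose a smooth
function $\varphi_{z,a}$ with values in $[0,1]$ and
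$\varphi_{z,a}(t_{z,a})=1$. Choose the supports to be pairwise disjoint
compact subintervals of $(0,1)$. Make them so short that the support of
$\varphi_{z,a}$ contains no price $p^{z'}(B)$ with $z'\le N$, except
possibly $t_{z,a}$ itself. For $r<a\le M$, put $\varphi_{z,a}=0$.

Define a null distribution $\D_0$ as follows. Draw a labeled profile
from the market. Independently, draw each $\theta_i$ uniformly from
$(0,\bar\theta)$ and each $\omega_{i,z}$, for $z\le N$, uniformly from
$[M]$. Buyer $i$ has valuation $v_i$ and cost function
\[
 c_i=(1+\theta_i)\,c-\gamma\sum_{z\le N}\varphi_{z,\omega_{i,z}} .
\]
We call the nonzero terms of this sum her \emph{dents}.

Condition~(2) involves finitely many maximization problems with
$z\le N$. Let $\Delta>0$ be a lower bound on the gap between a
maximizer and a non-maximizer in all of them. Choose $\gamma>0$ and
$\bar\theta>0$ with $2\gamma<\Delta$ and $\bar\theta c(1)<\gamma$. The
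finitely many functions $\varphi_{z,a}$ have bounded first and second
derivatives. So for small enough $\gamma$, every $c_i$ is strictly
increasing and $\rho$-bounded. It is also convex if $c''$ is continuous
and positive. Moreover $c_i(0)=0$ and $c_i(1)\ge c(1)\ge v_i$, so these
are valid buyers.

For $z\le N$, let $E_z$ be the event that $\omega_{i,z}=a_i$ for all
$i$. Given any labeled profile, these events are independent and each
has probability $M^{-n}$. The same therefore holds unconditionally. Let
$\D_z$ be $\D_0$ conditioned on $E_z$. Equivalently, $\D_z$ is obtained
from $\D_0$ by overwriting each $\omega_{i,z}$ with $a_i$. So its
buyers are independent whenever the pairs $(v_i,a_i)$ are.

\emph{The pricing $p^z$ earns at least $R^*$ on $\D_z$.} Suppose that
the buyers before $i$ took $B_1,\dots,B_{i-1}$. Let
$U=v_i(B_i)-c(p^z(B_i))$. Passing from $c$ to $c_i$ raises any utility
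by at most $\gamma$. It lowers the utility of $B_i$ by at most
$\bar\theta c(1)<\gamma$. So $B_i$ remains strictly better than every
non-maximizer.

If there are other maximizers, then $B_i$ costs $t_{z,a_i}$, where
buyer $i$ has a dent. Its new utility is at least
$U+\gamma-\bar\theta c(1)>U$. The price of any other maximizer lies in
the support of no dent, by condition~(2) and because
$\omega_{i,z}=a_i$. Its new utility is thus at most $U$. Hence $B_i$ is
buyer $i$'s unique best choice.

\emph{No mechanism $A\in\F$ earns more than $R+\eps/2$ on $\D_0$.} Say
that a \emph{hit} occurs if some buyer is offered a price in the
support of one of her dents. Buyer $i$'s menu depends only on the
earlier buyers, so it is independent of $(\omega_{i,z})_z$. Each of its
at most $2^k$ prices lies in the support of at most one
$\varphi_{z,a}$. So a hit has probability at most $n2^k/M$.

Fix $\omega$. Define a mechanism $A_\omega\in\F$ for the dent-free
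buyers of condition~(1), using the same menus as $A$. Given buyer $i$,
it adds the dents specified by $\omega$. If no offered price meets one
of them, it selects the entry that $A$ selects for the dented buyer.
That entry is also optimal without the dents, so this is a valid
tie-breaking rule. Otherwise it selects any optimal entry.

Unless a hit occurs, $A$ on the dented buyers and $A_\omega$ on the
dent-free buyers have the same outcome. The array $\omega$ is
independent of the dent-free buyers, and revenue is at most $n$. So
condition~(1) gives $\rev(A,\D_0)\le R+n^22^k/M\le R+\eps/2$.

\emph{The learner cannot exploit $z$.} Consider $m+1$ profiles. Let
$Y\in[0,n]$ be the revenue, on the last profile, of the mechanism
learned from the first $m$. Write $\E_z$ for expectation when all $m+1$
profiles are drawn from $\D_z$. By the previous step,
$\E_0Y\le R+\eps/2$. Put
\[
 \Lambda=\frac1N\sum_{z=1}^N M^{n(m+1)}\,
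   \I[\text{all $m+1$ draws lie in }E_z].
\]
Under $\D_0$ the summands are independent and have mean $1$. So
$\E_0\Lambda=1$ and $\mathrm{Var}_0(\Lambda)\le M^{n(m+1)}/N$.
Therefore
\[
 \frac1N\sum_{z=1}^N\E_zY=\E_0[\Lambda Y]
 \le\E_0Y+n\sqrt{\mathrm{Var}_0(\Lambda)}\le R+\eps .
\]
Some $\D_z$ thus has all the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Put $\zeta=\eps^2/k$. Let $\mathcal G$ consist of the item pricings in
which one buyer faces prices that are multiples of $\zeta$ in $[0,3]$,
and all other buyers face price $2$ on every item. Use any fixed
tie-breaking rule. Then $|\mathcal G|\le n(3/\zeta+1)^k$, and each
member has revenue in $[0,1]$. By Hoeffding's inequality, the
empirically best member is within $\eps$ of the best member with
probability at least $1-\delta$. After rescaling $\eps$, it suffices to
show that some member earns $(\beta/n)\opt(\D)-O(\eps)$.

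Under any item pricing, the set left for buyer $i$ is independent of
$u_i$. Her expected payment is therefore at most the revenue of the
best item pricing for her alone. So for some buyer this single-buyer
revenue is at least $\opt(\D)/n$. Fix prices $p^*\in[0,2]^k$ for that
buyer. We find grid prices $p$ that earn at least $\beta$ times the
revenue of $p^*$, less $2\eps$.

\emph{Convex and $\rho$-bounded buyers.} Round each $(1-\eps)p_j^*$ up
to the grid to get $p_j$. Suppose that the buyer chooses $B$ under
$p^*$ and $B'$ under $p$. Put $s=p^*(B)\le1$ and $s'=p^*(B')$. We claim
that $p(B')\ge\beta s-2\eps$. We may assume that $s>\eps$. Adding the
two optimality inequalities gives $c(s')-c(p(B'))\ge c(s)-c(p(B))$, and
hence
\[
 c(s')-c\big((1-\eps)s'\big)\ \ge\ c(s)-c\big((1-\eps)s+\eps^2\big).
\]
The two sides are increments of $c$ over intervals of lengths $\eps s'$
and $\eps(s-\eps)$. If $c$ is $\rho$-bounded, this gives
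$s'\ge(s-\eps)/\rho$. If $c$ is convex, it gives $s'\ge s-\eps$.
Otherwise the first interval would be shorter than the second and would
have both endpoints further left, so its increment would be smaller. In
both cases $p(B')\ge(1-\eps)\beta(s-\eps)\ge\beta s-2\eps$.

\emph{Unrestricted buyers.} The revenue of $p^*$ is
$\sum_jp_j^*\Pr[j\text{ is bought}]$. Choose the item $j$ with the
largest term. We may assume that $p_j^*>\eps$. Lower its price by
$\eps$, and then round all prices up to the grid. Since $k\zeta<\eps$,
every bundle containing $j$ becomes strictly cheaper, and no other
bundle becomes cheaper. So every buyer who bought $j$ still does. The
new revenue is at least $(p_j^*-\eps)\Pr[j\text{ is bought under }p^*]$,
which is at least $1/k$ times the old revenue, less $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correlated}]
Let $r=\lceil2n/\eta\rceil$ and $c=c_\lambda$ with $\lambda<\rho-1$.
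There are items $x_{i,a}$ for $i\in[n]$ and $a\in[r]$, and items
$y_{i,j,a}$ for $i<j$ and $a\in[r]$. The labels $a_1,\dots,a_n$ are
independent and uniform. Buyer $i$'s \emph{$a$-bundle} is
\[
 \{x_{i,a}\}\ \cup\ \{y_{i,j,a}:j>i\}\ \cup\
 \{y_{j,i,a'}:j<i,\ a'\ne a_j\}.
\]
Her value for a set is the largest $c(1)-a\xi$ over the $a$-bundles it
contains, or $0$ if there is none. Thus $v_i$ depends only on
$a_1,\dots,a_{i-1}$.

For condition~(2) of Definition~\ref{def:fragile}, give all the items
$y_{i,j,a}$ the same tiny positive price. Price $x_{i,a}$ so that buyer
$i$'s $a$-bundle costs $t_{z,a}$. If each earlier buyer $j$ took her
$a_j$-bundle, then all $r$ of buyer $i$'s bundles are available, and
they are exactly her maximizers. Let $B_i$ be her $a_i$-bundle. For
small $\xi$ this gives $R^*=(1-\eta)n$.

For condition~(1), fix a sequential menu mechanism. If buyer $i$ pays a
positive amount, her purchase contains an $a$-bundle; take the least
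such $a$. Both this event and $a$ are determined by $u_1,\dots,u_i$,
which are independent of $a_i$. If $a\ne a_i$, she has taken the item
$y_{i,j,a}$ for every $j>i$. Buyer $j$ needs that item, so no later
buyer pays. The expected number of paying buyers is therefore at most
$1+(n-1)/r\le1+\eta/2$.

So the market is $(1+\eta/2,\,(1-\eta)n)$-fragile for sequential menu
mechanisms. Theorem~\ref{thm:framework} with $\eps=\eta/2$ completes
the proof.
\end{proof}

\end{document}
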